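# Approximation Ratios for Convex Relaxations of Bilinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—McCormick's technique relaxes the end-point map of a control system on the whole infinite-dimensional set of admissible controls. This article asks how much it loses against the convex and concave envelopes. The systems considered are bilinear, with $n$ states, box-constrained controls and a scalar end-point map that is not affine. After a suitable time-varying linear change of coordinates, the largest gap between the relaxations is within a constant factor of the largest gap between the envelopes. The factor depends only on $n$ and either an integral norm of the coefficients or, for polynomial end-point maps, the degree $d$. If extra states are allowed and state bounds are taken from the Volterra series, the best factor has order exactly $n^{d-1}$ for fixed $d$. In contrast, already for one quadratic map, no finite-dimensional Lipschitz auxiliary system is within a constant factor of the envelopes at every control.**

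## I. INTRODUCTION

Consider the optimal control problem

$$\inf_{u\in\mathcal U}F(u),\qquad F(u)\equiv p\,x(T,u),\tag{1}$$

where $p$ is a row vector, $I=[0,T]$, $\mathcal U\equiv\{u\in(L^1(I))^m:|u_j(t)|\le1\text{ a.e.}\}$, and $x(\cdot,u)$ solves the bilinear system

$$\dot x=\Big(A(t)+\sum_{j=1}^m u_j(t)B_j(t)\Big)x,\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

Scott and Barton [1] showed that McCormick's rules [2] generate an auxiliary control system whose solutions give convex and concave relaxations of $F$ on all of $\mathcal U$, with no discretization of the control. Their result establishes validity. It leaves open how these relaxations compare with the best possible ones, the envelopes of $F$.

In finite dimensions the comparison is unfavorable. Answering a question of Luedtke, Namazifar and Linderoth [3], Boland et al. [4] proved that, for bilinear functions of $N$ variables, the worst ratio of McCormick's gap to the gap between the envelopes has order $\sqrt N$. In (1) there are infinitely many variables. On the other hand, early and late control values interact only through $n$ states. This suggests asking whether *the state dimension can take the place of the number of variables*.

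We show that it can. Theorem 1 bounds the ratio of the largest gaps, in suitable coordinates and with ordinary interval state bounds. The bound depends only on $n$ and either an integral norm of the coefficients or the degree $d$ of $F$. Theorem 2 finds the sharp order, $n^{d-1}$, when extra states and Volterra series bounds are used. For quadratic maps the order is therefore $n$, and not $\sqrt n$. Theorems 3 and 4 treat the comparison at each individual control. For quadratic maps, relaxing the Volterra series term by term loses a factor of at most $16n$, while a finite-dimensional auxiliary system cannot in general achieve any constant factor.

The construction in [1] extends a method for parametric ODEs [5], for which tighter variants are now available [6], [7]. The analysis in [8] gives convergence orders as the parameter box shrinks. Complete search in function space is developed in [9], and McCormick relaxations for PDE-constrained problems are studied in [10]. To our knowledge, none of these works bounds the gap by a multiple of the envelope gap on a box of fixed size.

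The closest antecedent of our kernel estimate is the comparison of peak and RMS gains of time-invariant linear systems by Boyd and Doyle [11]. A related phenomenon, with bounded width in place of state dimension, occurs for Fourier coefficients of regular branching programs [12].

### A. Basic approach

For vectors and matrices, $|\cdot|$, $\min$, $\max$ and inequalities act elementwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $M_i$ is the $i$th row of $M$.

*Assumption 1:* The matrices $A$ and $B_j$ are bounded and measurable, and $F$ is not affine on $\mathcal U$.

Let $\operatorname{vex}F$ be the largest convex function below $F$ on $\mathcal U$, and $\operatorname{cav}F$ the smallest concave function above it. Put

$$\Gamma^*\equiv\operatorname{cav}F-\operatorname{vex}F,\qquad\gamma^*\equiv\sup_{\mathcal U}\Gamma^*>0.$$

A *realization* of $F$ is any system of the form (1)–(2), of any dimension, with the same $I$, $m$ and $F$. A *change of coordinates* is a realization with state $P(t)x$, where $P$ is Lipschitz and invertible on $I$.

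Both McCormick's gap and $\gamma^*$ will be compared with the Volterra series of $F$ [13]. Let $\dot\Phi=A\Phi$ with $\Phi(0)$ the identity, and put $G_j=\Phi^{-1}B_j\Phi$ and $q=p\Phi(T)$. Then $\xi=\Phi^{-1}x$ satisfies $\dot\xi=\sum_ju_jG_j\xi$, and $F=q\xi(T)$.

Give $\Omega=I\times\{1,\dots,m\}$ the product of Lebesgue and counting measure. For $\omega=(t,j)$, write $u(\omega)=u_j(t)$ and $G(\omega)=G_j(t)$. Let $\Delta_k(t)\subset\Omega^k$ be the set where $t_1<\dots<t_k<t$, and let $\Delta_k=\Delta_k(T)$. Picard iteration gives $F=\sum_{k\ge0}F_k$, where

$$F_k(u)=\int_{\Delta_k}K_k\;u(\omega_1)\cdots u(\omega_k),\qquad K_k=qG(\omega_k)\cdots G(\omega_1)x_0.$$

Extend $K_k$ symmetrically to $\Omega^k$. By polarization, the kernels are determined a.e. by $F$. We say that $F$ has *degree at most $d$* if $F_k=0$ for all $k>d$.

For a row vector $\ell$, define $N_0(t,\ell)=|\ell x_0|$ and $N_k(t,\ell)=\int_{\Delta_k(t)}|\ell G(\omega_k)\cdots G(\omega_1)x_0|$. These are seminorms in $\ell$, they decay factorially in $k$, and

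$$N_{k+1}(t,\ell)=\int_0^t\sum_jN_k(s,\ell G_j(s))\,ds.\tag{3}$$

Finally, put $S_k=N_k(T,q)=\int_{\Delta_k}|K_k|$ and $S=\sum_{k\ge2}S_k$.

In §II, McCormick's gap is estimated from both sides by the numbers $S_k$. In §III, these numbers are estimated by $\gamma^*$. The estimates are combined in §IV, and pointwise gaps are treated in §V.

## II. McCORMICK'S RELAXATIONS OF BILINEAR SYSTEMS

Let $\bar x=x(\cdot,0)$ and $\beta=\sum_j|B_j|$. The construction requires *state bounds*, that is, a continuous $r$ with $|x(t,u)-\bar x(t)|\le r(t)$ on $I\times\mathcal U$. Two choices are considered.

*Definition 1:* The *interval bounds* are given by natural interval arithmetic:

$$\dot r=(|A|+\beta)r+\sum_j|B_j\bar x|,\qquad r(0)=0.\tag{4}$$

The *series bounds* are $r=\sum_{k\ge1}\nu_k$, where $\nu_{k,i}(t)=N_k(t,\Phi_i(t))$ is the $L^1$ norm of the $k$th Volterra kernel of $u\mapsto x_i(t,u)$.

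Given $c,C\in\mathbb R^n$, clip them to the state bounds, as is customary [14]:

$$\hat c=\max(c,\bar x-r),\qquad\hat C=\min(C,\bar x+r).$$

For a row vector $a$ with positive and negative parts $a^\pm$, set

$$[a]^c=a^+\hat c-a^-\hat C,\quad[a]^C=a^+\hat C-a^-\hat c,\quad[a]^L=a\bar x-|a|r,\quad[a]^U=a\bar x+|a|r.$$

Write $b$ for the $i$th row of $B_j$. The rules of [1, Lemma 1] give

$$\begin{aligned}
\dot c_i&=[A_i]^c+\sum_j\max\{(u_j+1)[b]^L-[b]^C,\ (u_j-1)[b]^U+[b]^c\},\\
\dot C_i&=[A_i]^C+\sum_j\min\{(u_j+1)[b]^U-[b]^c,\ (u_j-1)[b]^L+[b]^C\},
\end{aligned}\tag{5}$$

with $c(0)=C(0)=x_0$. By [1, Theorem 1], $c(t,\cdot)$ and $C(t,\cdot)$ are convex and concave relaxations of $x(t,\cdot)$. The proof there applies unchanged to bounded measurable coefficients.

*Definition 2:* The *McCormick relaxations* of $F$ are $F^c=[p]^c$ and $F^C=[p]^C$, evaluated at time $T$. Their *gap* is $\gamma\equiv\sup_{\mathcal U}(F^C-F^c)$.

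Always $\gamma\ge\gamma^*$. Unlike $\gamma^*$, the gap $\gamma$ depends on the realization and on $r$.

The following comparison principle is used repeatedly. Suppose $f(t,\cdot)$ is order preserving and uniformly Lipschitz, $y(t)\le\int_0^tf(s,y)ds$, and $z(t)\ge\int_0^tf(s,z)ds$. Then $y\le z$, by Gronwall's inequality applied to $\|(y-z)^+\|$.

*Lemma 1:* $\gamma=2|p|\min(e(T),r(T))$, where

$$\dot e=(|A|+\beta)\min(e,r)+\beta r,\qquad e(0)=0.\tag{6}$$

*Proof:* Let $\delta=(C-c)/2$. For every row $a$,

$$[a]^C-[a]^c=|a|(\hat C-\hat c)\le2|a|\min(\delta,r).$$

In (5), bound each minimum from above and each maximum from below by the average of its two arguments. The terms containing $u_j$ cancel in $\dot C-\dot c$, leaving $\dot\delta\le(|A|+\beta)\min(\delta,r)+\beta r$. Hence $\delta\le e$ for every $u$. For $u=0$, substitution shows that $c=\bar x-e$ and $C=\bar x+e$ solve (5), so the bound is attained. ■

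*Lemma 2:* The interval bounds are at least as large as the series bounds. For every realization of $F$, and all state bounds at least as large as its series bounds, $\gamma\ge2S$.

*Proof:* For $t\ge t_k$,

$$\Phi(t)G(\omega_k)=B_{j_k}(t_k)\Phi(t_k)+\int_{t_k}^tA(s)\Phi(s)G(\omega_k)\,ds.$$

Multiply on the right by $G(\omega_{k-1})\cdots G(\omega_1)x_0$, take absolute values and integrate over $\Delta_k(t)$. This gives

$$\nu_k(t)\le\int_0^t(|A|\nu_k+\beta\nu_{k-1})\,ds,\qquad k\ge2.$$

The same holds for $k=1$ with $\sum_j|B_j\bar x|$ in place of $\beta\nu_0$. Summing over $k\ge1$ and comparing with (4) proves the first claim.

Next let $\nu=\sum_{k\ge2}\nu_k$, so that $\nu\le r$. Summing over $k\ge2$ gives $\nu\le\int_0^t(|A|\min(\nu,r)+\beta r)ds$. Thus $\nu\le e$, and Lemma 1 yields $\gamma\ge2|p|\nu(T)\ge2S$. ■

### A. Choosing the realization

The next lemma gives two converses. Part (b) uses moving coordinates to control the wrapping effect, an idea due to Moore and Lohner (see [15]). The uniform estimate that it needs is Lemma 8 in the Appendix.

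*Lemma 3:* Let $\eta>0$.

(a) Some realization with $n+m+1$ states satisfies $\gamma\le4S+\eta$ with its series bounds.

(b) Some change of coordinates satisfies $\gamma\le4\sum_{k\ge2}9^{n(k-1)}S_k+\eta$ with its interval bounds.

*Proof:* (a) Choose smooth row vectors $h_j(t)$. Use the states $\xi$, $z_j=h_j\xi$ and the output $y=q\xi$, with

$$\dot z_j=\dot h_j\xi+\sum_lu_lh_jG_l\xi,\qquad\dot y=\sum_ju_j\big(z_j+(qG_j-h_j)\xi\big).$$

The series bound for $z_j$ is $r_{z_j}=\sum_{k\ge1}N_k(t,h_j(t))$. The series bound $r_\xi$ for $\xi$ does not depend on the $h_j$. By Lemma 1,

$$\gamma\le2e_y(T)\le4\int_0^T\sum_j\big(r_{z_j}+|qG_j-h_j|r_\xi\big)dt.$$

As $h_j\to qG_j$ in $L^1$, the right side tends to $4S$ by (3).

(b) After a constant linear transformation of $\xi$, assume $q=(1,0,\dots,0)$. Put $\lambda=9^n$ and $L=\lambda\sup_t\sum_j\|G_j(t)\|$. For $\varepsilon>0$, define

$$H(t,\ell)=\sum_{k\ge1}\lambda^{k-1}N_k(t,\ell)+\varepsilon\exp(Lt)\|\ell\|.$$

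By (3), $H(t,\ell)=\varepsilon\|\ell\|+\int_0^t\sigma(s,\ell)ds$, where the $\sigma(t,\cdot)$ are uniformly bounded seminorms satisfying

$$\sigma(t,\ell)\ge\sum_j\big(|\ell G_jx_0|+\lambda H(t,\ell G_j)\big).\tag{7}$$

Take $M$ and $R$ from Lemma 8, and use the coordinates $M\xi$. The system matrices become $\dot MM^{-1}$ and $MG_jM^{-1}$, and the trajectory for $u=0$ becomes $Mx_0$. Since $|\ell M^{-1}|R\le\lambda H(t,\ell)$, inequality (7) gives

$$\dot R_i\ge|\dot M_iM^{-1}|R+\sum_j\big(|M_iG_jM^{-1}|R+|M_iG_jx_0|\big).$$

Comparison with (4) shows that the interval bounds satisfy $r\le R$.

The output is the first coordinate, and $M_1=q$ is constant. Therefore (6) gives

$$\dot e_1\le2\sum_j|qG_jM^{-1}|R\le2\lambda\sum_jH(t,qG_j).$$

By Lemma 1 and (3), $\gamma\le4\sum_{k\ge2}\lambda^{k-1}S_k+O(\varepsilon)$, where the last term does not depend on $M$. Take $\varepsilon$ small. ■

## III. BOUNDING THE VOLTERRA KERNELS

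For a real matrix $X$, let $\|X\|_{\infty\to1}=\max\{v^TXw:|v_i|,|w_j|\le1\}$. Grothendieck's theorem in factorization form [16] provides probability vectors $\alpha,\alpha'$ such that, for all $v$ and $w$,

$$|v^TXw|\le K_G\|X\|_{\infty\to1}\Big(\sum_i\alpha_iv_i^2\Big)^{1/2}\Big(\sum_j\alpha_j'w_j^2\Big)^{1/2},\tag{8}$$

where $K_G<2$ is an absolute constant.

The next lemma uses these weights to rescale time. After the rescaling, the trace estimate behind the time-invariant bound in [11] applies to every antidiagonal.

*Lemma 4:* Assign a real label to each row and each column of $X$. Let $\mathcal D$ be the set of positions whose row label exceeds their column label. If every submatrix contained in $\mathcal D$ has rank at most $n$, then

$$\sum_{(i,j)\in\mathcal D}|X_{ij}|\le4n\|X\|_{\infty\to1}.$$

*Proof:* Since $K_G<2$, the weights may be perturbed so that (8) holds with constant $2$, $\alpha_i=a_i/N$ and $\alpha_j'=a_j'/N$, where $a_i,a_j',N$ are positive integers.

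Replace each entry $X_{ij}$ by an $a_i\times a_j'$ block with all entries equal to $X_{ij}/(a_ia_j')$, keeping the labels. This produces an $N\times N$ matrix $Y$ with the same rank property and the same absolute sum over $\mathcal D$. Applying (8) to the block averages of two vectors gives $\|Y\|\le2\|X\|_{\infty\to1}/N$.

Sort the rows and columns of $Y$ by increasing label. Fix an antidiagonal $i+j=s$ that meets $\mathcal D$, and let $(i_0,j_0)$ be its position in $\mathcal D$ with the least row index. All its positions in $\mathcal D$ lie in the submatrix $\{i\ge i_0,\ j\le j_0\}$. This submatrix is contained in $\mathcal D$, so its trace norm is at most $n\|Y\|$.

Entries in distinct rows and columns have absolute sum at most the trace norm. Each antidiagonal therefore contributes at most $n\|Y\|$, and there are fewer than $2N$ antidiagonals. ■

*Definition 3:* A bounded symmetric kernel $K$ on $\Omega^k$ has *order at most $n$* if the following holds for all $\tau\in I$ and $0<i<k$. On the set where $t_1,\dots,t_i<\tau<t_{i+1},\dots,t_k$, it is a.e. a sum of $n$ products of a bounded function of $(\omega_1,\dots,\omega_i)$ and a bounded function of the other arguments.

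Each $K_k$ has order at most $n$, because on such a set it is a row vector of the late arguments times a column vector of the early ones. Write

$$\|K\|_\Delta=\int_{\Delta_k}|K|,\qquad\|K\|_*=\sup_{v_1,\dots,v_k\in\mathcal U}\int_{\Omega^k}K\,v_1(\omega_1)\cdots v_k(\omega_k).$$

*Lemma 5:* If $K$ has order at most $n$, then $\|K\|_\Delta\le2^{(k-1)(k+2)/2}\,n^{k-1}\|K\|_*$.

*Proof:* Equality holds for $k=1$. Let $k\ge2$. For $v\in\mathcal U$, put $K^v=\int_\Omega K(\omega,\cdot)v(\omega)d\omega$. Splitting this integral at time $\tau$ shows that $K^v$ has order at most $2n$. Also $\|K^v\|_*\le\|K\|_*$. By induction it suffices to prove

$$\|K\|_\Delta\le4n\sup_{v\in\mathcal U}\|K^v\|_\Delta.\tag{9}$$

Divide $I$ into $2^s$ equal intervals. A *cell* is the product of one interval and one input index, labeled by the position of the interval.

Form a matrix $X$ as follows. Its columns are the cells $Q_1$. Its rows are the products $Q_2\times\dots\times Q_k$ of cells with strictly increasing labels, each row carrying the label of $Q_2$. Its entries are the integrals of $K$ over $Q_1\times\dots\times Q_k$.

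The rows are disjoint subsets of $\Delta_{k-1}$, so $\|X\|_{\infty\to1}\le\sup_v\|K^v\|_\Delta$. In any submatrix contained in $\mathcal D$, a single time $\tau$ separates all columns from all rows. Such a submatrix has rank at most $n$, and Lemma 4 applies.

As $s\to\infty$, the averages of $K$ over products of cells converge to $K$ in $L^1$. The products indexed by $\mathcal D$ exhaust $\Delta_k$ up to a null set. Hence $\sum_{\mathcal D}|X_{ij}|\to\|K\|_\Delta$, which proves (9). ■

*Lemma 6:* For all integers $2\le k\le D$,

$$S_k\le2^{k^2}D^{3k}n^{k-1}\Big(\gamma^*+\sum_{l>D}S_l\Big).$$

*Proof:* Fix $u\in\mathcal U$. Let $\psi$ be the affine function of $s\in[-1,1]$ that agrees with $F(su)$ at $s=\pm1$. Both $\psi(s)$ and $F(su)$ lie between $\operatorname{vex}F(su)$ and $\operatorname{cav}F(su)$.

The polynomial $\sum_{l\le D}F_l(u)s^l-\psi(s)$ is therefore bounded on $[-1,1]$ by $E\equiv\gamma^*+\sum_{l>D}S_l$. Markov's inequality for derivatives, applied $k$ times, gives $|F_k(u)|\le D^{2k}E$.

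The polarization formula

$$\int_{\Omega^k}K_k\,v_1\cdots v_k=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\,F_k\Big(\sum_i\varepsilon_iv_i\Big)$$

then yields $\|K_k\|_*\le k^kD^{2k}E$. Apply Lemma 5. ■

### A. Kernels of high degree

If $F$ has infinite degree, the tail in Lemma 6 must be bounded relative to $\gamma^*$, which may be arbitrarily small. Bautin's method dominates all coefficients of a series by finitely many of them, using finite generation of an ideal (see [17]). Here the number of variables grows with the degree, so Hilbert's basis theorem does not apply.

We use instead the following theorem [18, Theorem 3.1], which goes back to Cohen. Consider the real polynomial ring in variables $z_{a,i}$, where $a$ ranges over a finite set and $i\in\mathbb N$. Call an ideal *invariant* if it is mapped into itself by $z_{a,i}\mapsto z_{a,\pi(i)}$ for every strictly increasing $\pi$. Then every ascending chain of invariant ideals is eventually constant.

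*Lemma 7:* There are $d_n\ge2$ and $b_n\ge1$, depending only on $n$, such that, with $g=\int_\Omega\|G\|$,

$$S_k\le b_n^k\sum_{l=2}^{d_n}\frac{g^{k-l}}{(k-l)!}\,S_l,\qquad k>d_n.$$

*Proof:* For each $i\in\mathbb N$, take as variables the entries of a row $y_i$, a column $z_i$ and an $n\times n$ matrix $W_i$. For $J=\{i_1<\dots<i_l\}$, put $W_J=W_{i_l}\cdots W_{i_1}$. Write $[k]=\{1,\dots,k\}$.

Let $\mathcal I_d$ be the ideal generated by all $y_iW_Jz_i$ with $2\le|J|\le d$. These ideals are invariant and increasing, so $\mathcal I_{d+1}=\mathcal I_d$ for some $d=d_n$. Express $y_1W_{[d+1]}z_1$ through the generators of $\mathcal I_d$. Then set all $y_i=y$, all $z_i=z$, and $W_i=0$ for $i>d+1$.

The polynomial coefficients in this expression are bounded when all norms are at most one. Hence, for some $b_n\ge1$ and whenever $\|W_i\|\le1$,

$$|yW_{[d+1]}z|\le b_n\max\{|yW_Jz|:J\subset[d+1],\ 2\le|J|\le d\}.$$

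By homogeneity, this holds for all $y$ and $z$.

Any longer product can be shortened in the same way, by absorbing all but its rightmost $d+1$ factors into $y$. At most $k$ such steps reduce a product of length $k$ to a length between $2$ and $d$. Rescaling the matrices gives, for arbitrary $W_1,\dots,W_k$,

$$|yW_{[k]}z|\le b_n^k\sum_{J\subset[k],\ 2\le|J|\le d}|yW_Jz|\prod_{i\in[k]\setminus J}\|W_i\|.$$

Put $y=q$, $z=x_0$, $W_i=G(\omega_i)$, and integrate over $\Delta_k$. The sets $J$ of size $l$ list the ways of interleaving $l$ ordered times with $k-l$ ordered times. Their integrals therefore sum to $S_l\,g^{k-l}/(k-l)!$. ■

## IV. COMPARING THE LARGEST GAPS

*Theorem 1:* Let Assumption 1 hold, and suppose that either

(a) $\int_0^T(\|A\|+\sum_j\|B_j\|)\,dt\le\rho$, or

(b) $F$ has degree at most $d$.

Then there is a change of coordinates in which the McCormick relaxations with interval bounds satisfy $\gamma\le\kappa\gamma^*$. The constant $\kappa$ depends only on $(n,\rho)$ in case (a), and only on $(n,d)$ in case (b).

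*Proof:* By Lemma 3(b) with $\eta=\gamma^*$, it suffices to bound $\sum_{k\ge2}9^{nk}S_k$ by such a multiple of $\gamma^*$. In case (b), $S_l=0$ for $l>d$, and Lemma 6 with $D=d$ gives the bound.

In case (a), let $d=d_n$ and $\Sigma=S_2+\dots+S_d$. Since $g\le\rho\exp(2\rho)$, Lemma 7 gives $S_k\le\theta_k\Sigma$ for $k>d$. Here $\theta_k$ depends only on $(k,n,\rho)$ and decays faster than any exponential in $k$.

Put $a=d\,2^{d^2}n^{d-1}$. For $D\ge d$, Lemma 6 gives

$$\Sigma\le aD^{3d}\Big(\gamma^*+\Sigma\sum_{k>D}\theta_k\Big).$$

Choose $D=D(n,\rho)$ so that $aD^{3d}\sum_{k>D}\theta_k\le1/2$. Then $\Sigma\le2aD^{3d}\gamma^*$, and

$$\sum_{k\ge2}9^{nk}S_k\le2aD^{3d}\Big(9^{nd}+\sum_{k>d}9^{nk}\theta_k\Big)\gamma^*.\qquad■$$

*Remark 1:* The same $\kappa$ serves on every measurable box $|u_j(t)-\bar u_j(t)|\le w_j(t)$ contained in $\mathcal U$ on which $F$ is not affine. Indeed, substituting $u_j=\bar u_j+w_j\tilde u_j$ increases neither the integral in (a) nor the degree. The coordinates depend on the box. Thus one constant applies to all such boxes, whatever their size or shape.

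*Remark 2:* The change of coordinates is necessary. Take two copies of $\dot x=ux$, $x(0)=1$, with output $x_1-(1-\varepsilon)x_2$. Then $\gamma^*=O(\varepsilon)$, while Lemma 1 keeps $\gamma$ away from zero.

Nor can (a) and (b) both be omitted. The planar rotation with $F(u)=\cos\int_0^Tu$ has $\gamma^*\le2$ and $S=\cosh T-1$. By Lemma 2, no realization has a ratio bounded in $T$ with either kind of state bounds.

With series bounds, the dependence on $n$ can be determined.

*Theorem 2:* Let $d\ge2$.

(a) If Assumption 1 holds and $F$ has degree at most $d$, then some realization with $n+m+1$ states satisfies, with its series bounds,

$$\gamma\le5\cdot2^{d^2}d^{3d+1}\,n^{d-1}\gamma^*.$$

(b) For each $n\ge d+1$ there is a time-invariant system with $n$ states, $d$ inputs and an end-point map of degree $d$ with the following property. Every realization, of any dimension, with state bounds at least as large as its series bounds, satisfies

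$$\gamma\ge\Big(\frac12\Big\lfloor\frac{n-2}{d-1}\Big\rfloor\Big)^{d-1}\gamma^*.$$

*Proof:* Part (a) follows from Lemma 3(a) with $\eta=S>0$ and Lemma 6 with $D=d$.

For (b), let $N=\lfloor(n-2)/(d-1)\rfloor$ and $\Lambda>1$, and define

$$h(t)=\sum_{i=1}^N(-1)^i\Lambda^i\exp(-\Lambda^it),\qquad t\ge0.$$

As $\Lambda\to\infty$, the $i$th term has all but $o(1)$ of its unit mass in $(\Lambda^{-i-1/2},\Lambda^{-i+1/2})$. These intervals are disjoint, so $\|h\|_{L^1}\to N$.

The transfer function at a frequency $\theta\ne0$ is $\sum_i(-1)^i\Lambda^i/(\Lambda^i+\mathrm i\theta)$. As $\alpha$ increases from $0$ to $\infty$, the point $\alpha/(\alpha+\mathrm i\theta)$ traverses a semicircle of length $\pi/2$ once. Pair consecutive terms, adding the point $\alpha=0$ if $N$ is odd. The sum becomes a signed sum of chords of disjoint arcs. Hence convolution with $h$ has $L^2$ gain at most $\pi/2$.

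Define

$$y_1=u_1,\qquad y_{l+1}=u_{l+1}\cdot(h*y_l),\qquad F(u)=\int_0^Ty_d\,dt.$$

This is realized by one constant state, $N$ states for each convolution and one integrator. That is at most $n$ states, and inert states can be added.

The gain bound gives $|F|\le T(\pi/2)^{d-1}$, so $\gamma^*\le2T(\pi/2)^{d-1}$. The only nonzero kernel is $\prod_{l<d}h(t_{l+1}-t_l)$, on the input indices $j_l=l$. Thus $S/T\to\|h\|_{L^1}^{d-1}$ as $T\to\infty$.

By Lemma 2, $\gamma/\gamma^*\ge(2/\pi)^{d-1}S/T$ for every realization in the statement. Since $2/\pi>1/2$, choosing $\Lambda$ and then $T$ large proves (b). ■

## V. COMPARING THE GAPS AT EACH CONTROL

Suppose that $F$ has degree two, and put $w=1-|u|$. The *termwise relaxations* replace each product $u(\omega_1)u(\omega_2)$ in $F_2$ by its convex or concave envelope on $[-1,1]^2$, according to the sign of $K_2$. These envelopes are $|u(\omega_1)+u(\omega_2)|-1$ and $1-|u(\omega_1)-u(\omega_2)|$. The gap at $u$ is therefore

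$$\Gamma(u)=2\int_{\Delta_2}|K_2|\min(w(\omega_1),w(\omega_2)).$$

The next proof adapts the reduction to half-integral points used in [3], [4].

*Theorem 3:* If $F$ has degree two, then $\Gamma^*(u)\le\Gamma(u)\le16n\,\Gamma^*(u)$ for every $u\in\mathcal U$.

*Proof:* The first inequality holds because the termwise relaxations are valid.

Suppose that $u'\in\mathcal U$ vanishes on a measurable set $E\subset\Omega$. For $v\in\mathcal U$ supported in $E$, the average of $F(u'+v)$ and $F(u'-v)$ is $F(u')+F_2(v)$. Hence $\Gamma^*(u')\ge F_2(v)-F_2(v')$ for any two such controls $v,v'$. Moreover,

$$\int_{\Omega^2}K_2\,v_1v_2=2F_2\Big(\frac{v_1+v_2}2\Big)-2F_2\Big(\frac{v_1-v_2}2\Big).$$

The kernel $K_2\mathbf 1_{E\times E}$ has order at most $n$, so Lemma 5 gives

$$\|K_2\mathbf 1_{E\times E}\|_\Delta\le8n\,\Gamma^*(u').\tag{10}$$

Fix an integer $L\ge1$. For $i=1,\dots,L$, put $u^i=\operatorname{sgn}(u)\min(1,(i-Lw)^+)$. Then $u$ is the average of the $u^i$, and $u^i$ vanishes on $\{w\ge i/L\}$. Concavity of $\Gamma^*$ and (10) give

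$$8n\,\Gamma^*(u)\ge\int_{\Delta_2}|K_2|\Big(\min(w(\omega_1),w(\omega_2))-\frac1L\Big).$$

Let $L\to\infty$. ■

*Remark 3:* The order $n$ is sharp, because $\Gamma(0)=2S$ in the example of Theorem 2(b).

With sums in place of integrals, the proof also applies to $\sum_{i<j}a_{ij}z_iz_j$ on a box in $\mathbb R^N$, provided that each block $(a_{ij})_{i\le l<j}$ has rank at most $n$. For these functions the ratio studied in [3], [4] is at most $16n$, for every $N$.

The termwise relaxations are not given by a finite-dimensional control system. The last theorem shows that this is unavoidable. Call a pair of relaxations *finitely generated* if both are functions of the terminal state of a system

$$\dot\zeta=f(t,u(t),\zeta),\qquad\zeta(0)=\zeta_0\in\mathbb R^N.$$

Here $f$ is measurable in $t$, continuous in $u$ and uniformly Lipschitz in $\zeta$, and $f(\cdot,\cdot,0)$ is bounded. This class includes (5) for every realization.

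*Theorem 4:* Let $T=2$, $m=1$ and $F(u)=\int_0^1u\,dt\int_1^2u\,dt$. No finitely generated pair of relaxations satisfies $F^C-F^c\le\kappa\Gamma^*$ on $\mathcal U$ with $\kappa<\infty$.

*Proof:* The map $F$ has a realization with three states, so $\Gamma/48\le\Gamma^*\le\Gamma$ by Theorem 3.

Fix $\Lambda\ge3$. For $a$ on the boundary of $[-1,1]^{N+1}$ and $i=1,\dots,N+1$, put

$$w_i=\Lambda^{-6i},\qquad\mu_i(a)=\Lambda^{3(i-N-2)+a_i}.$$

The $\mu_i$ sum to less than one. On $[0,1]$, let $u_a$ equal $1-w_i$ on consecutive intervals of lengths $\mu_i(a)$, and equal $1$ on the remainder.

The state $\zeta(1)$ depends continuously on $a$. By the Borsuk–Ulam theorem, it takes the same value at some pair $a,-a$. Exchanging the two if necessary, choose $i$ with $a_i=1$. Extend both $u_a$ and $u_{-a}$ by the constant $1-w_i$ on $(1,2]$. The terminal states agree, so $F^C-F^c$ has the same value at the two controls.

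For either control, $\Gamma=2\sum_l\mu_l\min(w_l,w_i)$. The $l$th summand is at most $\Lambda^{2-3|l-i|}\mu_iw_i$ when $l\ne i$. Hence $2\mu_iw_i\le\Gamma\le4\mu_iw_i$. Since $\mu_i(a)=\Lambda^2\mu_i(-a)$,

$$(F^C-F^c)(u_{-a})=(F^C-F^c)(u_a)\ge\Gamma^*(u_a)\ge\frac{\Lambda^2}{96}\,\Gamma^*(u_{-a})>0.$$

As $\Lambda$ is arbitrary, no finite $\kappa$ exists. ■

## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

For bilinear systems in suitable coordinates, the largest gap of the relaxations in [1] is within a constant factor of the largest gap of the envelopes. The constant depends on the state dimension and on either an integral norm of the coefficients or the degree. With extra states and series bounds, its sharp order in degree $d$ is $n^{d-1}$. A guarantee at every control is available for quadratic maps, but in general not from a finite-dimensional auxiliary system.

### B. Future work

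The constant in Theorem 1(a) is not explicit, since $d_n$ and $b_n$ come from a Noetherian argument. The constant in Theorem 1(b) is exponential in $n$, and we do not know whether interval bounds can attain the order $n^{d-1}$. The lower bound in Theorem 2(b) does not cover state bounds tighter than the series bounds. Finally, the coordinates are built from iterated integrals, and the cost of computing them has not been studied.

## APPENDIX

*Lemma 8:* Let $H_0$ be a norm on row vectors of length $n$. Let $\sigma(t,\cdot)$ be uniformly bounded seminorms, measurable in $t$, and put $H(t,\ell)=H_0(\ell)+\int_0^t\sigma(s,\ell)ds$. Then there are a Lipschitz unit lower triangular matrix $M(t)$ and a Lipschitz vector $R(t)\ge0$ such that

1) $\dot R_i\ge|\dot M_iM^{-1}|R+\sigma(t,M_i)$ a.e., for each $i$;

2) $|\ell M^{-1}|R\le\frac14(9^n-1)H(t,\ell)$ for all $t$ and $\ell$.

*Proof:* Let $\ell^0=(1,0,\dots,0)$ and $R_1(t)=H(t,\ell^0)$. This function is positive and nondecreasing. For $n=1$, take $M=1$. We proceed by induction on $n$.

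By the Hahn–Banach theorem and measurable selection, there are a column $w_0$ and a bounded measurable column $w(t)$ such that

$$|\ell w_0|\le H_0(\ell),\qquad|\ell w(t)|\le\sigma(t,\ell)$$

for all $\ell$, with $\ell^0w_0=R_1(0)$ and $\ell^0w=\dot R_1$ a.e. Define

$$v(t)=R_1(t)^{-2}\Big(R_1(0)w_0+2\int_0^tR_1w\,ds\Big).$$

Then $\ell^0v=1$, so $v$ has first entry $1$. Denote its remaining entries by $v'$. Differentiation and monotonicity of $R_1$ give

$$R_1\dot v=2(w-\dot R_1v),\qquad|\ell v|R_1\le2H(t,\ell).\tag{11}$$

By Fubini's theorem and $\int_s^t\dot R_1R_1^{-2}\le1/R_1(s)$,

$$\int_0^t|\ell v|\dot R_1\,ds\le H_0(\ell)+2\int_0^t\sigma(s,\ell)\,ds.\tag{12}$$

Write $\ell=(\ell_1,\ell')$. The row $\ell-(\ell v)\ell^0=(-\ell'v',\ell')$ does not depend on $\ell_1$. Define

$$\sigma'(t,\ell')=3\sigma\big(t,(-\ell'v',\ell')\big),\qquad H_0'(\ell')=\min_{\ell_1}H_0(\ell_1,\ell'),$$

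and let $H'=H_0'+\int_0^t\sigma'$. For every $\ell_1$ we have $\sigma'(t,\ell')\le3\sigma(t,\ell)+3|\ell v|\dot R_1$. Hence (12) gives $H'(t,\ell')\le9H(t,\ell)$.

Take $M'$ and $R'$ for these data from the induction hypothesis, and set

$$R=\begin{pmatrix}R_1\\R'\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\-M'v'&M'\end{pmatrix}.$$

Then

$$M^{-1}=\begin{pmatrix}1&0\\v'&M'^{-1}\end{pmatrix},\qquad\dot MM^{-1}=\begin{pmatrix}0&0\\-M'\dot v'&\dot M'M'^{-1}\end{pmatrix}.$$

Property 1) holds with equality in the first row. For the other rows, $M_{i+1}v=0$, so (11) gives

$$|M_i'\dot v'|R_1=2|M_{i+1}w|\le2\sigma(t,M_{i+1}).$$

Since $\sigma'(t,M_i')=3\sigma(t,M_{i+1})$, property 1) for $(M',R')$ implies it for $(M,R)$. Finally,

$$|\ell M^{-1}|R=|\ell v|R_1+|\ell'M'^{-1}|R'\le\Big(2+\frac94(9^{n-1}-1)\Big)H(t,\ell),$$

which is property 2). ■
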